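# The $e^{\sqrt k}$ Law: Sparse Singular Value Decompositions of Sparse Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether a matrix that is low-rank and entrywise sparse must be close to one with sparse singular vectors. Suppose that each row and column of $S$ has at most $k$ non-zero entries, and that the rank is small relative to the dimensions. For any fixed relative Frobenius error, we construct an approximation of no larger rank whose singular vectors have $\exp(O(\sqrt k))$ non-zero entries, provided that the non-zero entries of $S$ have comparable sizes. For arbitrary entries the bound is $\exp(\sqrt k\log^{O(1)}k)$. Neither bound depends on the rank. The order $\sqrt k$ is optimal: with supports of size $\exp(o(\sqrt k))$, one may capture only a vanishing fraction of the signal. We also show that the best $k\times k$ block always retains a fraction $k^{-1/4}$ of the root mean square singular value, and that this order is sharp.

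**Keywords:** Matrix denoising, sparse singular value decomposition, sparse orthogonal matrices, polynomial approximation.

## 1. Introduction

Many data sets are modelled as a structured $p\times n$ matrix observed in noise,

$$\tilde S=S+Z. \tag{1}$$

The signal $S$ is often called simultaneously low-rank and sparse, and this phrase has two meanings. In one line of research, the singular vectors of $S$ are sparse and are estimated by thresholding or clustering [1–3]. In another, the entries of $S$ are sparse [4], for instance with at most $k$ non-zero entries in each row and column [5].

Ding, Chen, Zou and Zhang [1] use the two descriptions interchangeably when they introduce the ASSVD algorithm. This is harmless for fixed rank $r$, since $S$ then has at most $rk$ non-zero rows and columns. They also suggest letting the rank diverge, and then the bound $rk$ is of little use. Exact singular vectors can spread out even when $k=2$: those of a bidiagonal matrix of ones are sine waves. For denoising, however, an approximation would be enough. We therefore ask:

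*How many non-zero entries must the singular vectors be allowed, if every low-rank matrix with $k$ non-zero entries per row and column is to be approximated?*

The closest earlier work that we know concerns sums of sparse rank-one matrices. Richard, Obozinski and Vert [6] show that the shortest such sum can have more terms than the dimension and need not be orthogonal. Woodruff and Yasuda [7] give algorithms for approximation by such sums. Le Magoarou, Gribonval and Tremblay [8] approximately diagonalize graph Laplacians by products of sparse rotations. These works do not determine the support size in our question.

Our contributions are the following.

- For matrices with entries in $\{0,\pm1\}$, the answer is $\exp(\Theta(\sqrt k))$ at every fixed accuracy. For real entries it is $\exp(k^{1/2+o(1)})$ (Theorem 11 and Corollary 12).
- The lower bound holds for all well-conditioned sparse factors, orthogonal or not (Theorem 5). It thus limits every estimator of this form in (1), at any noise level.
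- ASSVD takes the SVD of a selected block. We find the worst-case order of the singular value retained by the best $k\times k$ block (Theorem 6).

Several tools are borrowed. Embedding a contraction in an isometry and transforming it by polynomials is the block-encoding method of quantum computation [9]. A factor $\sqrt k$ appears there in the query complexity of sparse matrices [10]. Removing a logarithm by recursive amplification is an idea from gate-efficient quantum search [11, 12]. We also use Maurey's sampling argument, volume sampling [13], and the polynomial method for lower bounds [14].

Section 2 gives the assumptions and the construction, and Section 3 gives the extremal examples. Section 4 proves the upper bound, and Section 5 concludes. Three lemmas are proved in the Appendix.

## 2. Sparse approximation of the SVD

### 2.1 Main assumptions

All matrices are real. A *line* is a row or a column. A matrix is *$k$-sparse* if each line has at most $k$ non-zero entries. The letters $C,c$ denote positive absolute constants, whose values may change between occurrences.

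**Assumption 1.** The matrix $S\in\mathbb R^{p\times n}$ is $k$-sparse and has rank $r\ge1$. The ratio of the largest to the smallest modulus of its non-zero entries is $\Lambda$.

**Definition 2.** A matrix $T$ has a *$w$-sparse SVD* if $T=\sum_i d_iu_iv_i^{\mathrm T}$, where $\{u_i\}$ and $\{v_i\}$ are orthonormal families of vectors with at most $w$ non-zero entries each.

The main difficulty is to keep orthogonality exact. For this purpose we use the following class of contractions.

**Definition 3.** For $L\ge0$, we write $X\in\mathcal C(L)$ if each of $X$ and $X^{\mathrm T}$ can be completed, by appending rows, to an $e^L$-sparse matrix with orthonormal columns.

### 2.2 The construction

The parameters below are fixed in Section 2.3.

---

**Algorithm 1** Sparse approximate SVD

**Require:** $S$ and an accuracy $0<\epsilon\le1/2$.

**Ensure:** A matrix $T$ of rank at most $r$ with a sparse SVD.

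1. If $\Lambda>k$, remove some entries to split $S$ into blocks, as in Section 2.3. Apply Steps 2–5 to each block, which we again call $S$. Discard its zero lines, and scale it so that its non-zero entries have modulus in $[1,\Lambda]$, where $\Lambda$ now refers to the block.
2. For each interval $[\sigma_t,\sigma_{t+1})$ that meets $[\eta,k\Lambda]$, collect in $U_t,V_t$ the singular vectors whose singular values lie in that interval. Omit empty groups.
3. Using Theorem 10, find $X_t,Y_t\in\mathcal C(L_t)$ close to $U_tO_t,V_tO_t$, for some orthogonal $O_t$.
4. Complete $X_t$ to $Q_t$, using new coordinates for each $t$. Let $E_t$ consist of further new coordinate vectors, one for each column of $Q_t$. Put
$$H_t=I-(Q_t-E_t)(Q_t-E_t)^{\mathrm T}.$$
5. Let $H$ be the product of the $H_t$, with $t$ decreasing from left to right, and set $\hat U_t=HE_t$. Construct $\hat V_t$ from $Y_t$ in the same way.
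6. Let $T'$ be the direct sum over the blocks of $\sum_t\sigma_t\hat U_t\hat V_t^{\mathrm T}$. Keep its $r$ largest rank-one terms, and identify the new coordinates they use with zero lines of the input. The result is $T$.

---

**Remark 4.** The opposite conversion costs only a polynomial. Let $U\operatorname{diag}(d)V^{\mathrm T}$ be a $w$-sparse SVD. Obtain $U'$ and $V'$ by deleting the entries of modulus below $\epsilon/\sqrt w$ and $\epsilon/w$, respectively. Their rows have at most $w/\epsilon^2$ and $w^2/\epsilon^2$ non-zero entries, and $\|U'\|\le\sqrt w$ by the Cauchy–Schwarz inequality. Hence $U'\operatorname{diag}(d)V'^{\mathrm T}$ is $(w^3/\epsilon^2)$-sparse and has relative error at most $2\epsilon$.

### 2.3 Choice of parameters

Put $\eta=c\epsilon$, with $c$ sufficiently small.

**The blocks.** Let $a_x$ be the largest modulus in the non-zero line $x$, and put $h_0=\log(\sqrt k/\eta)$. Delete the entries with $|S_{ij}|<e^{-h_0}\max\{a_i,a_j\}$. Their squares sum to at most $\eta^2\sum_xa_x^2\le2\eta^2\|S\|_F^2$. Every surviving entry satisfies $|\log a_i-\log a_j|\le h_0$.

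Cut $\mathbb R$ into intervals of length $h_0/\eta^2$ with a uniform random offset, and group the lines by the interval containing $\log a_x$. Delete the entries whose row and column lie in different groups. This happens to each surviving entry with probability at most $\eta^2$. For some offset, we therefore obtain a direct sum within $\sqrt3\,\eta\|S\|_F$ of $S$, and each of its blocks satisfies

$$\log\Lambda\le(1+\eta^{-2})\log(\sqrt k/\eta). \tag{2}$$

**The intervals.** For a normalized block $S$, for $t\in\mathbb Z$ and $\xi\in[0,1]$, define

$$\sigma_t=\sqrt k\,e^{\eta(t+\xi)},\quad N_t=\frac{\|S\|_F^2}{\sigma_t^2},\quad \delta_t=\Big(\frac{\eta}{2+|t|}\Big)^4,\quad \theta_t=\delta_t^{40}. \tag{3}$$

Let $\nu_t$ count the singular values within $\theta_t\sigma_t$ of $\sigma_t$ or $\sigma_{t+1}$. When $\xi$ is uniform, a given singular value is counted with probability at most $C\theta_t/\eta$. Any counted value is at least $\sigma_t/2$, so $\mathbb E(\nu_t/N_t)\le C\theta_t/\eta$. Since $\sum_tC\sqrt{\theta_t}/\eta<1$, Markov's inequality lets us fix $\xi$ such that

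$$\nu_t\le\sqrt{\theta_t}\,N_t\quad\text{for all }t. \tag{4}$$

## 3. Examples

Our question concerns the worst case, so we give two exact examples in place of simulations.

### 3.1 The lower bound

**Theorem 5.** Let $S$ be the adjacency matrix of the hypercube $\{0,1\}^k$, padded with any number of zero lines. Let $T=U\operatorname{diag}(d)V^{\mathrm T}$ have any number of terms. Suppose that $U$ and $V$ have full column rank, singular values in $[1/\kappa,1]$, and at most $w$ non-zero entries per column. Then, with $m=\lceil\log_2 2w\rceil$,

$$\|S-T\|_F^2\ge\Big(1-\kappa^4(48m^2/k)^{1/3}\Big)\|S\|_F^2 .$$

**Proof.** Put $N=2^k$, so that $\|S\|_F^2=kN$. Let $u_i,v_i$ be the columns of $U,V$ restricted to the cube. Set

$$c_i=u_i^{\mathrm T}Sv_i,\qquad W=\sum_i\operatorname{sgn}(c_i)u_iv_i^{\mathrm T}.$$

Then $\|W\|\le1$. Both $\sum_i\|u_i\|^2$ and $\sum_i\|v_i\|^2$ are at most $N$, so

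$$\sum_{x,y}|W_{xy}|\le w\sum_i\|u_i\|\|v_i\|\le wN.$$

Let $|x-y|$ be the Hamming distance. For $|\rho|\le1$, the matrix $K_\rho=(\rho^{|x-y|})_{x,y}$ has trace $N$. It is positive semidefinite, being a tensor power of $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. Consequently, the polynomial $g(\rho)=\langle K_\rho,W\rangle/N=\sum_jg_j\rho^j$ satisfies

$$\max_{[-1,1]}|g|\le1,\qquad \sum_j|g_j|\le w,\qquad g_1=\frac1N\sum_i|c_i| .$$

Its truncation at degree $m$ is bounded by $1+w2^{-m}\le2$ on $[-1/2,1/2]$. Bernstein's inequality at the origin gives $g_1\le4m$.

The $c_i$ are the diagonal entries of $U^{\mathrm T}SV$, so $\sum_ic_i^4\le\operatorname{tr}(SS^{\mathrm T})^2\le3k^2N$. By Hölder's inequality,

$$\sum_ic_i^2\le(4mN)^{2/3}(3k^2N)^{1/3}=(48m^2/k)^{1/3}\|S\|_F^2 .$$

Finally, $\langle S,T\rangle^2\le\|d\|^2\sum_ic_i^2\le\kappa^4\|T\|_F^2\sum_ic_i^2$. Projecting $S$ onto the span of $T$ proves the claim. ∎

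The bound is invariant under scaling. It therefore persists when all non-zero singular values are strong signals in the sense of [1].

### 3.2 Comparison with the SVD of a single block

One large component can be found with much smaller supports. Let $d^{(w)}(S)$ be the largest singular value of any submatrix with at most $w$ rows and $w$ columns, and put $\bar d=\|S\|_F/\sqrt r$.

**Theorem 6.** Under Assumption 1,

$$d^{(k^2)}(S)\ge\bar d\qquad\text{and}\qquad d^{(k)}(S)\ge k^{-1/4}\bar d .$$

For each odd prime $q$, there is a matrix with entries in $\{0,\pm1\}$ and $k=r=q^2-1$ whose non-zero singular values all equal $\bar d$, and for which $d^{(k)}(S)\le3k^{-1/4}\bar d$.

**Proof.** Let $x_i$ be the rows and $y_j$ the columns of $S$, both written as column vectors. Then

$$\bar d^{\,2}\|S\|_F^2\le\|SS^{\mathrm T}\|_F^2=\sum_i\|Sx_i\|^2=\sum_{i,j}S_{ij}\,y_j^{\mathrm T}Sx_i .$$

Some non-zero $x_i$ thus has $\|Sx_i\|\ge\bar d\|x_i\|$. As $Sx_i$ has at most $k^2$ non-zero entries, the first bound follows. With $d=d^{(k)}(S)$, we have $|y_j^{\mathrm T}Sx_i|\le d\|y_j\|\|x_i\|\le d^2\|x_i\|$. The last sum is therefore at most $d^2\sqrt k\,\|S\|_F^2$, which gives the second bound.

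For the example, we use the cuspidal function on the nilpotent cone of $\mathfrak{sl}_2(\mathbb F_q)$, whose Fourier transform is classical [15]. Let $\chi$ be the quadratic character, and let $\mathcal P=\{(x,1):x\in\mathbb F_q\}\cup\{(1,0)\}$. Define $f$ on $\mathbb F_q^3$ by

$$f(tx^2,txy,ty^2)=\chi(t)\qquad(t\neq0,\ (x,y)\in\mathcal P),$$

and $f=0$ elsewhere. The matrix $S_{zz'}=f(z-z')$ is $(q^2-1)$-sparse and is diagonalized by the additive characters.

These characters are indexed by binary quadratic forms $Q$. The eigenvalue at $Q$ is $\mathfrak g\sum_{\mathcal P}\chi(Q(x,y))$, where $\mathfrak g$ is a Gauss sum of modulus $\sqrt q$. The sum vanishes when $Q=0$. It also vanishes when $Q$ is non-degenerate, because $\sum_x\chi(ax^2+bx+c)=-\chi(a)$ whenever $b^2\ne4ac$. For each of the $q^2-1$ forms of rank one, it equals $\pm q$. Hence $r=q^2-1$, and every non-zero singular value is $q^{3/2}$.

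The matrix $(|S_{zz'}|)$ has eigenvalue $q^2-1$ on the constants. Its eigenvalue at $Q\ne0$ is $qz_Q-(q+1)$, where $z_Q\le2$ counts the zeros of $Q$ in $\mathcal P$. For unit vectors $u,v$ with at most $k$ non-zero entries, it follows that

$$|u^{\mathrm T}Sv|\le q+1+\frac{q^2-1}{q^3}\|u\|_1\|v\|_1\le3q\le3k^{-1/4}q^{3/2}. \qquad∎$$

## 4. Theoretical properties

### 4.1 Approximation of one group of singular vectors

For an odd function $f$ and an SVD $X=\sum d_iu_iv_i^{\mathrm T}$, write $f[X]=\sum f(d_i)u_iv_i^{\mathrm T}$. For symmetric matrices $A,A'$ with orthonormal eigenpairs $(\lambda_a,\zeta_a)$ and $(\lambda'_b,\zeta'_b)$,

$$\|f(A)-f(A')\|_F^2=\sum_{a,b}|f(\lambda_a)-f(\lambda_b')|^2\langle\zeta_a,\zeta'_b\rangle^2 . \tag{5}$$

This identity holds for every function $f$. Applying it to the dilations $\left(\begin{smallmatrix}0&X\\X^{\mathrm T}&0\end{smallmatrix}\right)$ gives, for odd $f$,

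$$\|f[X]-f[X']\|_F\le\operatorname{Lip}(f)\,\|X-X'\|_F . \tag{6}$$

For contractions, only the Lipschitz constant on $[-1,1]$ is needed.

We use the following forms of the theorems of Jackson, Markov and Bernstein on $[-1,1]$; see [16].

- An odd $K$-Lipschitz function bounded by $1$, with $K\ge1$, is within $\beta\in(0,1)$ of an odd polynomial bounded by $1$ of degree at most $CK/\beta$.
- A polynomial $P$ of degree $m$ bounded by $1$ is $m^2$-Lipschitz, and $|P''|\le Cm^2$ on $[-1/2,1/2]$. If $P$ is odd, then $|P(x)|\le2m|x|$.

**Lemma 7.** Let $X\in\mathcal C(L)$ and $X'\in\mathcal C(L')$.

(a) $XX'\in\mathcal C(L+L')$ whenever the product is defined.

(b) An average of $G$ members of $\mathcal C(L)$ lies in $\mathcal C(L+2\log G)$.

(c) If $P$ is an odd polynomial of degree $m$ with $|P|\le1$ on $[-1,1]$, then $P[X]\in\mathcal C(mL+\log3m)$.

(d) $I-X^{\mathrm T}X\in\mathcal C(2L+2)$.

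For $0<\theta\le1/4$, call $\phi$ a *$\theta$-window* if $\phi=f^3$, where $f$ is odd, $|f|\le1$, $\operatorname{Lip}(f)\le1/\theta$, and $f$ vanishes on $[0,\theta]\cup[1/\theta,\infty)$.

**Lemma 8.** Let $\phi$ be a $\theta$-window.

(a) For any $X,X'$ of the same size, $\|\phi[X]-\phi[X']\|_F^2\le C\theta^{-6}\operatorname{rank}(X-X')$.

(b) Let $h\ge1$ and $1\le M\le e^h$. Suppose that $\|X\|_F^2\le N$, that $X$ has at most $e^hN$ rows, and that its lines have $\ell_1$ norm at most $M$. Then $\phi[X]$ is within Frobenius distance $\theta\sqrt N$ of a member of $\mathcal C((M+h^3)\theta^{-C})$.

In (b), no logarithm multiplies $M$. This is what allows the upper bound to match Theorem 5.

**Lemma 9.** Let $U$ have $m$ orthonormal columns with $U^{\mathrm T}SS^{\mathrm T}U\succeq N^{-1}\|S\|_F^2I$, and let $1\le i\le m$. There is a matrix $B$, consisting of $m$ distinct columns of $S$ scaled to unit length, such that the $i$-th smallest singular value of $U^{\mathrm T}B$ is at least $i/(e\sqrt{mN})$.

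We can now carry out Step 3 of the algorithm. Its cost decreases away from the range $[\sqrt k,\Lambda\sqrt k]$, as measured by

$$D_t=\max\{1,\ \sqrt k/\sigma_t,\ \sigma_t/(\Lambda\sqrt k)\}.$$

**Theorem 10.** For each group in Step 2, there are an orthogonal matrix $O_t$ and $X_t,Y_t\in\mathcal C(L_t)$ such that

$$\max\{\|X_t-U_tO_t\|_F,\ \|Y_t-V_tO_t\|_F\}\le4\delta_t\sqrt{N_t}, \tag{7}$$

$$L_t\le\big(\sqrt{k/D_t}+\log^3(2k\Lambda)\big)\,\delta_t^{-C}. \tag{8}$$

**Proof.** We drop the index $t$. The number $m$ of columns of $U$ is at most $N$. If $m<\delta^2N$, take $X=Y=0$. Otherwise, put

$$\tau=\theta^{-5},\qquad\gamma=\delta^2/(4e),\qquad M=1+2\tau^2\sqrt{k/D}.$$

The block has at most $\|S\|_F^2\le(k\Lambda)^2N$ rows. We may thus use Lemma 8(b) with $h=C\log(k\Lambda/\theta)$, and its cost is of the form (8).

*Step 1: approximating $UV^{\mathrm T}$.* Choose a $\theta$-window $\phi_1$ that equals $1$ on $[1,e^\eta]$ and vanishes at positive points outside $[1-\theta,e^\eta+\theta]$. By (4),

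$$\|\phi_1[S/\sigma]-UV^{\mathrm T}\|_F\le\theta^{1/4}\sqrt N.$$

Call a line *heavy* if its Euclidean norm in $S/\sigma$ exceeds $\tau$. There are at most $2N/\tau^2$ heavy lines. By Lemma 8(a), setting them to zero changes $\phi_1[S/\sigma]$ by at most $\theta\sqrt N$.

The non-zero entries of $S/\sigma$ have modulus in $[1/\sigma,\Lambda/\sigma]$. Each remaining line therefore has $\ell_1$ norm at most

$$\min\{\tau\sqrt k,\ \tau^2\sigma,\ k\Lambda/\sigma\}\le\tau^2\sqrt k/D\le M.$$

Lemma 8(b) gives $W_1\in\mathcal C(L)$, with $L$ as in (8), such that

$$\|W_1-UV^{\mathrm T}\|_F\le3\theta^{1/4}\sqrt N. \tag{9}$$

*Step 2: selecting columns.* Apply Lemma 9 with $i=\lceil\delta^2N\rceil$. At most $\delta^2N$ singular values of $U^{\mathrm T}B$ are below $4\gamma$.

Put $a=\max\{1,\sigma/(\Lambda\sqrt k)\}$. Since $\sigma^2UU^{\mathrm T}\preceq SS^{\mathrm T}$, the rows of $U$ have norm at most $1/a$. Let $\Pi$ be the coordinate projection onto the rows where $B$ has norm above $\tau/a$. There are at most $a^2N/\tau^2$ such rows, so the nuclear norm satisfies

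$$\|U^{\mathrm T}\Pi B\|_*\le\|\Pi U\|_F\|B\|_F\le N/\tau .$$

Obtain $B'$ from $(I-\Pi)B$ by setting to zero the lines that come from heavy lines. This last change has rank at most $2N/\tau^2$. By Weyl's inequalities, the number of singular values of $U^{\mathrm T}B'$ below $2\gamma$ is at most

$$\delta^2N+\frac{N}{2\gamma\tau}+\frac{2N}{\tau^2}\le2\delta^2N. \tag{10}$$

The matrix $B'$ is $k'$-sparse, where $k'=\min\{k,\tau^2\sigma^2\}$. Its columns have $\ell_1$ norm at most $\sqrt{k'}$, and its rows at most $\tau\sqrt{k'}/a$. To balance these bounds, put $b=\lceil a\rceil$ and let $E$ be the vertical stack of $b$ copies of $b^{-1/2}I_m$. All lines of $B'E^{\mathrm T}$ have $\ell_1$ norm at most $\tau\sqrt{2k'/a}\le M$. Moreover $E\in\mathcal C(\log2b)$, because $E^{\mathrm T}E=I$ and $I-EE^{\mathrm T}$ completes $E^{\mathrm T}$.

Let $\phi_2$ be a $\theta$-window equal to $1$ on $[\gamma,1/\delta]$. Since $\phi_2[B']=\phi_2[B'E^{\mathrm T}]E$, Lemmas 8(b) and 7(a) give $W_2\in\mathcal C(L)$, with $L$ as in (8), such that

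$$\|W_2-\phi_2[B']\|_F\le\theta\sqrt N. \tag{11}$$

*Step 3: passing to the polar factor.* At most $\delta^2N$ singular values of $B'$ exceed $1/\delta$. Hence

$$B'B'^{\mathrm T}\preceq\gamma^2I+\delta^{-2}\phi_2[B']\phi_2[B']^{\mathrm T}+\Delta,\qquad\operatorname{rank}\Delta\le\delta^2N.$$

Together with (10), this shows that the $m\times m$ contraction $\Gamma=U^{\mathrm T}\phi_2[B']$ has at most $3\delta^2N$ singular values below $\gamma\delta$.

Choose an odd polynomial $P$ of degree at most $C\delta^{-4}$, bounded by $1$ on $[-1,1]$, with $P\ge1-\delta$ on $[\gamma\delta,1]$. An orthogonal polar factor $O$ of $\Gamma$ satisfies

$$\|P[\Gamma]-O\|_F^2\le\delta^2m+12\delta^2N\le13\delta^2N.$$

Set $X=P[W_1W_1^{\mathrm T}W_2]$ and $Y=P[W_1^{\mathrm T}W_2]$. By (6), (9) and (11), these matrices are within $C\delta^{-8}\theta^{1/4}\sqrt N\le\delta\sqrt N/4$ of $UP[\Gamma]$ and $VP[\Gamma]$, respectively. This proves (7), and Lemma 7 gives (8). ∎

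### 4.2 Accuracy and sparsity of the output

**Theorem 11.** Suppose that Assumption 1 holds and $0<\epsilon\le1/2$. For a sufficiently large absolute constant $C$, put

$$\ell=1+\log\min\{\Lambda,k\},\qquad w=\exp\big(\sqrt k\,(\ell/\epsilon)^C\big).$$

If $r(k+w)\le\min\{p,n\}$, then there is $T\in\mathbb R^{p\times n}$ of rank at most $r$, with a $w$-sparse SVD, such that

$$\|S-T\|_F\le\epsilon\|S\|_F.$$

**Proof.** We first consider one normalized block.

*Orthogonality.* Since $(Q_t-E_t)^{\mathrm T}(Q_t-E_t)=2I$, each $H_t$ is orthogonal. The columns of all the matrices $\hat U_t=HE_t$ are therefore jointly orthonormal. Also $H_tE_t=Q_t$, and $H_sE_t=E_t$ for $s\ne t$. Thus $\hat U_t=(\prod_{s>t}H_s)Q_t$.

*Accuracy.* Let $\bar U_t$ be $U_tO_t$ padded with zeros, and put $e_t=\|Q_t-\bar U_t\|_F$. By (7),

$$e_t^2=2\langle U_tO_t-X_t,\ U_tO_t\rangle\le8\delta_tN_t .$$

For $s\ne t$ we have $\bar U_s^{\mathrm T}\bar U_t=0$, and so

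$$\|H_s\bar U_t-\bar U_t\|_F=\sqrt2\,\|(Q_s-\bar U_s)^{\mathrm T}\bar U_t\|_F\le\sqrt2\,e_s .$$

Telescoping the product gives $\|\hat U_t-\bar U_t\|_F\le\sqrt2\sum_{s\ge t}e_s$. By (3),

$$\sum_t\sigma_t\|\hat U_t-\bar U_t\|_F\le4\|S\|_F\sum_s\sqrt{\delta_s}\sum_{t\le s}e^{-\eta(s-t)}\le C\eta\|S\|_F .$$

The same bound holds for the right vectors.

Next, $\|S\|\le k\Lambda$ and $\operatorname{rank}S\le\|S\|_F^2$. The singular values omitted in Step 2 are below $\eta$, and the others are rounded with relative error at most $\eta$. Hence

$$\Big\|S-\sum_t\sigma_tU_tV_t^{\mathrm T}\Big\|_F^2\le2\eta^2\|S\|_F^2 .$$

The block is therefore approximated with relative error at most $C\eta$.

*Sparsity.* Each $H_t$ is $5e^{2L_t}$-sparse, so $H$ is $\exp(\sum_t(2L_t+2))$-sparse. Put $\ell'=1+\log\Lambda$ for the block. Since $D_t\ge\max\{1,e^{\eta|t|-\ell'}\}$,

$$\sum_{t\in\mathbb Z}D_t^{-1/2}\delta_t^{-C}\le(\ell'/\eta)^{C'}.$$

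Only indices with $|t|\le C\eta^{-2}\log(2k\Lambda)$ occur. The remaining terms in (8) thus sum to at most $(\ell'\log(2k)/\eta)^{C'}$. Every fixed power of $\log(2k)$ is $O(\sqrt k)$, so

$$\sum_t(2L_t+2)\le\sqrt k\,(\ell'/\eta)^{C''}.$$

If no splitting took place, then $\ell'=\ell$. Otherwise (2) gives $\ell'\le(\ell/\eta)^C$. In both cases the vectors have at most $w$ non-zero entries.

*Assembly.* For the original matrix padded with zeros, we now have $\|S-T'\|_F\le C\eta\|S\|_F$. The Eckart–Young theorem gives $\|T'-T\|_F\le\|T'-S\|_F$. Hence $\|S-T\|_F\le\epsilon\|S\|_F$ by the choice of $\eta$.

A basis of $r$ columns shows that $S$ has at most $rk$ non-zero rows. The left vectors of $T$ use at most $rw$ new coordinates, which therefore fit among the zero rows. The same holds for the columns. ∎

Combining this with Theorem 5 for $\kappa=1$ answers the question of Section 1.

**Corollary 12.** Fix $0<\epsilon<1$. Consider the least $w$ such that every $k$-sparse matrix, padded with sufficiently many zero lines, is within relative Frobenius error $\epsilon$ of a matrix with a $w$-sparse SVD. As $k\to\infty$,

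$$\Omega(\sqrt k)\le\log w\le O(\sqrt k\log^Ck).$$

If the entries are restricted to $\{0,\pm1\}$, or more generally if $\Lambda$ is bounded, then

$$\log w=\Theta(\sqrt k).$$

In comparison with the support bound $rk$, these bounds are free of the rank. Their hypothesis on the dimensions holds for large $n$ whenever $k,\epsilon$ are fixed, $p$ is comparable to $n$, and $r=o(n)$.

## 5. Conclusions and discussions

Up to a small relative error, the two meanings of "low-rank and sparse" remain equivalent when the rank diverges, but the two conversions have very different costs. Passing from sparse singular vectors to sparse entries costs a polynomial, while the reverse passage costs an exponential in $\sqrt k$. A single large component always exists on $k^2$ coordinates. The exponential cost arises when many components must form a well-conditioned family.

Three points remain open. We have not removed the logarithmic factor for entries of widely different sizes, and we have not determined the optimal dependence on $\epsilon$. Our construction also uses the zero lines that low rank provides, so it does not give the order of $\log w$ for matrices of nearly full rank.

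## Appendix

**Proof of Lemma 7.** We construct the completion of each matrix; its transpose is treated in the same way. Semicolons denote vertical stacking. Let $(X;B)$ and $(X';B')$ be completions.

(a) The product of $(X;B)\oplus I$ and $(X';B')$ is $e^{L+L'}$-sparse. It has orthonormal columns and top block $XX'$.

(b) Pad the $G$ completions to a common height, stack them, and divide by $\sqrt G$. Multiply on the left by $O\otimes I$, where $O$ is a $G\times G$ orthogonal matrix with first row $G^{-1/2}(1,\dots,1)$. The result is $G^2e^L$-sparse, and its top block is the average.

(c) Lukács's theorem [17, Theorem 1.21.1] states that a polynomial of odd degree $m$ that is non-negative on $[0,1]$ equals $ya(y)^2+(1-y)b(y)^2$, for real polynomials $a,b$ of degree at most $(m-1)/2$. Apply it to $1-P(\sqrt y)^2$. Since $B^{\mathrm T}B=I-X^{\mathrm T}X$, the stack

$$\big(P[X];\ Xa(X^{\mathrm T}X);\ Bb(X^{\mathrm T}X)\big)$$

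has orthonormal columns. Each of its three blocks is $me^{mL}$-sparse.

(d) If $(X^{\mathrm T};B'')$ is a completion, use $(I-X^{\mathrm T}X;\ X;\ B''X)$. ∎

**Proof of Lemma 8.** (a) We first check that

$$|\phi(x)-\phi(y)|\le C\theta^{-3}\,\big|(x-\mathrm i)^{-1}-(y-\mathrm i)^{-1}\big| .$$

We may assume $|x|\le1/\theta$. If $|y|\le2/\theta$, the bound follows from $\operatorname{Lip}(\phi)\le3/\theta$. Otherwise the modulus on the right is at least $\theta/4$.

By (5), it now suffices to bound the difference of the resolvents of the two dilations at $\mathrm i$. This difference has norm at most $2$ and rank at most $2\operatorname{rank}(X-X')$, which proves (a).

(b) Let $\mathcal K(L)$ be the convex hull of the members of $\mathcal C(L)$ with the shape of $X$. It is symmetric about zero. By Birkhoff's theorem for doubly substochastic matrices, a matrix whose lines have $\ell_1$ norm at most $1$ is a convex combination of signed partial permutation matrices. Such a matrix therefore lies in $\mathcal K(0)$.

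*Step 1: amplification.* Let $A\in\mathcal K(L)$. Take independent random $A_1,\dots,A_G\in\mathcal C(L)$ with mean $A$, and let $\bar A$ be their average. A fraction $\pi\le3/G$ of the index triples contain a repetition. Thus

$$\mathbb E\,\bar A\bar A^{\mathrm T}\bar A=(1-\pi)AA^{\mathrm T}A+\pi A',$$

where both $A'$ and $AA^{\mathrm T}A$ lie in $\mathcal K(3L)$. With $J(x)=3x-4x^3$, we obtain

$$J[A]=\mathbb E\,J[\bar A]+4\pi(A'-AA^{\mathrm T}A).$$

Since $|J|\le1$ on $[-1,1]$, Lemma 7 shows that

$$\frac{J[A]}{1+24/G}\in\mathcal K(3L+6\log G+\log9). \tag{12}$$

Define $F_0(x)=x$ and $F_j=J\circ F_{j-1}/(1+2^{-j})$. Each $F_j$ is odd, has degree $3^j$, is bounded by $1$ on $[-1,1]$, and satisfies $3^{j-1}\le F_j'(0)\le3^j$. Apply (12) with $G=24\cdot2^j$ at stage $j$. The costs obey $L_j=3L_{j-1}+O(j)$, so $F_j[A]\in\mathcal K(C3^j)$ whenever $A\in\mathcal K(0)$.

Let $F$ be the first $F_j$ whose slope $s=F'(0)$ is at least $h$. Then $h\le s\le3h$. The bound on $F''$ gives an absolute constant $c_0\le1/2$ with

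$$|F(x)-sx|\le(sx)^2/(2c_0)\qquad(|x|\le1/2). \tag{13}$$

*Step 2: a polynomial approximation.* Put

$$\beta=c_1\theta^2,\qquad R=\max\{M/s,\ C_1\theta^{-3}\},\qquad m=\lceil s^2/(c_0^2\beta)\rceil,$$

where first $c_1$ is chosen small and then $C_1$ large. Set $A=X/(sR)$, which lies in $\mathcal K(0)$.

Write $\phi=f^3$. Choose an odd polynomial $P$ of degree at most $CR/(\theta\beta)$, with $|P|\le1$ and $|P(y)-f(Ry)|\le\beta$ on $[-1,1]$. Then

$$|P(y)^3-\phi(Ry)|\le C\beta\theta^{-1}R|y|\qquad(|y|\le1). \tag{14}$$

Indeed, the left side is at most $3\beta$, which suffices when $R|y|\ge\theta$. When $R|y|<\theta$, it equals $|P(y)|^3\le2\beta^2\deg(P)|y|$.

For $0\le d\le sR$, put $x=d/(sR)$ and

$$\psi(d)=P(F(x))^3(1-x^2)^m.$$

We claim that $|\psi(d)-\phi(d)|\le\theta d/2$. If $d\ge c_0R$, then $\phi(d)=0$ and $|\psi(d)|\le e^{-1/\beta}\le\beta d$.

If $d<c_0R$, put $z=RF(x)$. By (13), $|z-d|\le d^2/(2c_0R)\le d/2$. Moreover,

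$$|\psi(d)-\phi(d)|\le|P(F(x))^3-\phi(z)|+|\phi(z)-\phi(d)|+|\phi(d)|\,mx^2 .$$

The first term is at most $C\beta d/\theta$ by (14). The other two vanish when $d\ge2/\theta$. Otherwise they are at most $Cd/(\theta^2R)$ and $Cd/(\theta\beta R^2)$, respectively. The choices of $\beta$ and $R$ prove the claim, and hence

$$\big\|P^3[F[A]]\,(I-A^{\mathrm T}A)^m-\phi[X]\big\|_F\le\theta\sqrt N/2 . \tag{15}$$

*Step 3: sampling.* A contraction with the shape of $X$ has squared Frobenius norm at most $e^hN$. Average $G$ independent samples from convex representations of $A$ and of $F[A]$. By Lemma 7(b), some outcomes

$$\hat A\in\mathcal C(2\log G),\qquad \hat F\in\mathcal C(Ch+2\log G)$$

are within $(e^hN/G)^{1/2}$ of $A$ and $F[A]$, respectively.

Put $Y=P^3[\hat F](I-\hat A^{\mathrm T}\hat A)^m$. By (6), it differs from the polynomial expression in (15) by at most

$$\big(9\deg(P)^2+2m\big)(e^hN/G)^{1/2}.$$

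Since $M\le e^h$, this is at most $\theta\sqrt N/2$ for some $G$ with $\log G\le Ch/\theta$. Finally, Lemma 7 gives $Y\in\mathcal C(L)$ with

$$L\le C(\deg P+m)\,h/\theta\le(Rh+h^3)\theta^{-C}\le(M+h^3)\theta^{-C'},$$

where the last step uses $h\le s$. ∎

**Proof of Lemma 9.** Draw $m$ columns of $S$ independently, with probabilities proportional to their squared norms, and normalize them to form $B$. The columns of $U^{\mathrm T}B$ have second moment matrix

$$\Sigma=U^{\mathrm T}SS^{\mathrm T}U/\|S\|_F^2\succeq I/N.$$

Let $K$ be their Gram matrix, and let $\mathsf e_l$ denote the $l$-th elementary symmetric function of the eigenvalues. The Cauchy–Binet formula gives $\mathbb E\,\mathsf e_l(K)=\frac{m!}{(m-l)!}\mathsf e_l(\Sigma)$. Therefore some outcome has $\det K>0$ and

$$\mathsf e_i(K^{-1})=\frac{\mathsf e_{m-i}(K)}{\mathsf e_m(K)}\le\frac{\mathbb E\,\mathsf e_{m-i}(K)}{\mathbb E\,\mathsf e_m(K)}=\frac{\mathsf e_i(\Sigma^{-1})}{i!}\le\Big(\frac{e^2mN}{i^2}\Big)^i .$$

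The selected columns are distinct because $\det K>0$. If $\lambda$ is the $i$-th smallest eigenvalue of $K$, then $\mathsf e_i(K^{-1})\ge\lambda^{-i}$. Hence $\lambda\ge i^2/(e^2mN)$. ∎
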